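# On the minimax excess risk of Wasserstein estimators of mixture proportions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to reweight $K$ probability measures on $\mathbb R^d$ so that their mixture is closest to a target in squared Wasserstein distance, when every measure is known through $n$ observations. For $d>4$, Bigot, Freulon, Hejblum and Leclaire proved that an estimator based on the Sinkhorn algorithm has expected excess risk $O(n^{-2/d}\log n)$. Under the same assumptions, we construct an estimator whose bound is never larger in order, and is polynomially smaller when the mixture fits the target well. If $\Delta$ is the unknown cost of the best mixture and $d\ge6$, its rate is $n^{-3/d}+\min\{n^{-2/d},(\Delta/n)^{2/(d+2)}\}$. This is minimax optimal at every level $\Delta$, up to a factor $(\log n)^{2/d}$. For well-specified models with $m\ge n$ observations per component, we show that the minimax rate is exactly $n^{-1/2}+(m^2n)^{-1/d}$ in every dimension, and that it is attained in near-linear time. Minimizers of the empirical entropic cost do not obtain this gain, whatever the regularization.

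## 1 Introduction

A Wasserstein estimator fits a model by minimizing an optimal transport (OT) cost computed from data. Its risk is usually bounded by the largest gap between the empirical and population costs. For the quadratic cost in dimension $d>4$, this gives the rate $n^{-2/d}$. Bigot, Freulon, Hejblum and Leclaire [2] showed, for mixture proportions, that entropic regularization and finitely many Sinkhorn iterations preserve this rate up to a logarithm.

Finding a near-minimizer can however be easier than estimating the cost. We show that the best possible excess risk depends on how well the model fits, and we construct an estimator that adapts to this fit.

### 1.1 Estimating proportions with a transport loss

Let $\mu_1,\dots,\mu_K,\nu$ be probability measures supported in a ball $B(0,R)\subset\mathbb R^d$, with $K\geq2$. By scaling we take $R=1$. For $\theta$ in the simplex $\Sigma_K$, let $\mu_\theta=\sum_k\theta_k\mu_k$. For $\lambda\ge0$, set
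$$W_\lambda(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|^2d\pi+\lambda\,\mathrm{KL}(\pi|\mu\otimes\nu).$$
The misfit of the model and the excess risk of $\theta$ are
$$\Delta=\min_{\theta\in\Sigma_K}W_0(\mu_\theta,\nu)=W_0(\mu_{\theta^*},\nu),\qquad \mathrm{Ex}(\theta)=W_0(\mu_\theta,\nu)-\Delta .$$
The case $\Delta=0$ is the well-specified, or label shift, model.

Suppose that independent samples of size at least $n$ are drawn from these measures. Let $\hat\theta_\lambda$ minimize $W_\lambda(\hat\mu_\theta,\hat\nu)$, where hats denote empirical measures. Let $\hat\theta_\lambda^{(\ell)}$ minimize the approximation of this cost given by $\ell$ Sinkhorn iterations. For $d\ge5$ and $0<\lambda\le1$, Theorem 3.1 of [2] gives
$$\mathbb E\,\mathrm{Ex}(\hat\theta_\lambda^{(\ell)})\lesssim\tau:=n^{-2/d}+\lambda\log\frac e\lambda+\frac1{\lambda\ell}.\tag{1.1}$$
Here and below, implicit constants depend only on $K$ and $d$. For $d\le4$, the first term is replaced by $n^{-1/2}$, with a factor $\log n$ if $d=4$.

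Our main result, Theorem 3.1, needs no further assumption. For $d\ge6$ it provides an estimator for which $\tau$ is replaced by
$$\min\Big\{\tau,\ n^{-3/d}+\Delta+(\Delta/n)^{2/(d+2)}\Big\}.$$
For $d=5$ and $d=6$, it gives the parametric rate $n^{-1/2}$ whenever $\Delta\le1/n$. We assume no density, smoothness, separation or identifiability.

### 1.2 Related works

The sample complexity of the quadratic cost is studied in [6, 15], and adaptation of the entropic cost to low-dimensional supports in [12]. Lower bounds of order $(n\log n)^{-2/d}$ for estimating $W_0$ appear in [15]. Kato and Wang [13] treat distances that are bounded from below. These works concern the value of the cost. We know of no improvement of the exponent in (1.1) that is uniform over compactly supported components, even when $\Delta=0$. The label shift literature, for example [9, 14], gives parametric rates for the weights, with constants that blow up as the components become hard to distinguish.

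Our methods draw on distribution testing. The closest work is that of Aliakbarpour, Kumar and Rubinfeld [1]. They test mixtures of two distributions on a finite set, and choose a candidate weight from an unbiased quadratic statistic. Such statistics and their data-dependent weights come from [5, 7]. Do Ba et al. [8] combine discrete tests across dyadic scales to test closeness in the 1-Wasserstein distance, and the threshold of $n^{3/2}$ cells already appears there. On finite sets, the effect of misfit on testing is analysed in [4], and the trade-off between source and target sample sizes in [11]. Our lower bounds adapt the heavy and light atoms of [5, 16] and the moment matching of [4, 17]. Finally, Lemma 2.1 adds a gradient bound to an inequality of Bołbotowski and Bouchitté [3].

### 1.3 Organization of the paper

Section 2 contains two deterministic lemmas. Section 3 defines the estimators and gives their rates. Section 4 gives lower bounds, and Section 5 lists what remains open. The longer proofs are in Appendices A and B.

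## 2 Background on the quadratic transport cost

**Notations.** All measures are supported in $B(0,1)$. We write $\|g\|_\nu^2=\int|g|^2d\nu$. The class $\mathcal F$ consists of the functions $f:\mathbb R^d\to\mathbb R$ with 1-Lipschitz gradient, $f(0)=0$ and $|\nabla f(0)|\le2$. By [10, Theorem 1], the empirical measure of $n$ points satisfies
$$\mathbb E\,W_0(\hat\nu,\nu)\lesssim n^{-2/d}\qquad(d\ge5).\tag{2.1}$$

### 2.1 A dual bound with smooth test functions

**Lemma 2.1.** *Let $W=W_0(\mu,\nu)$.*

(i) *Every $f\in\mathcal F$ satisfies $\int f\,d(\mu-\nu)\le\|\nabla f\|_\nu\sqrt W+W/2$.*

(ii) *Some $f\in\mathcal F$ satisfies $\int f\,d(\mu-\nu)\ge W/4$ and $\|\nabla f\|_\nu^2\le W$.*

*Proof.* Let $\pi$ be an optimal plan. For (i), integrate $f(x)-f(y)\le|\nabla f(y)||x-y|+|x-y|^2/2$ against $\pi$.

For (ii), recall that $y\in\partial\varphi(x)$ $\pi$-almost surely, for some proper lower semicontinuous convex $\varphi$. The Moreau envelope $M(z)=\min_u\{\varphi(u)+|z-u|^2/2\}$ is differentiable, the map $\mathrm{Id}-2\nabla M$ is 1-Lipschitz, and $\nabla M(x+y)=y$ whenever $y\in\partial\varphi(x)$. Set
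$$f(z)=\tfrac12\big(|z|^2-M(2z)+M(0)\big).$$
Then $\nabla f$ is 1-Lipschitz, and $\nabla f(\frac{x+y}2)=\frac{x-y}2$ $\pi$-almost surely. It follows that $f\in\mathcal F$ and $|\nabla f(y)|\le|x-y|$. Taylor's formula at the midpoint gives $f(x)-f(y)\ge\frac12|x-y|^2-\frac14|x-y|^2$. Integrating against $\pi$ proves both claims. ∎

### 2.2 Discretization by splines

Let $b$ be the centered cubic B-spline. It is nonnegative, of class $C^2$ and supported in $[-2,2]$. It satisfies
$$\sum_{i\in\mathbb Z}b(t-i)=1,\qquad\sum_{i\in\mathbb Z}i\,b(t-i)=t,\qquad b(t)=\frac18\sum_{l=-2}^2\binom4{l+2}b(2t-l).\tag{2.2}$$
For $j\ge0$ and $i\in\mathbb Z^d$, let $B_{j,i}(x)=\prod_{s=1}^db(2^jx_s-i_s)$. Only the indices in $I_j=\{i:|i|_\infty\le2^j+1\}$ contribute on $B(0,1)$, and $|I_j|\asymp2^{jd}$. For a signed measure $\xi$ and a function $f$, define
$$P_j\xi=\Big(\int B_{j,i}\,d\xi\Big)_{i\in I_j},\qquad Q_jf=\sum_{i\in\mathbb Z^d}f(2^{-j}i)B_{j,i},\qquad Q_{-1}f=0 .$$

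**Lemma 2.2.** *Let $j\ge0$ and $f\in\mathcal F$.*

(i) *We have $|f-Q_jf|\lesssim4^{-j}$ and $\big|\int(Q_jf-Q_{j-1}f)\,d\xi\big|\lesssim4^{-j}\|P_j\xi\|_1$.*

(ii) *If $p=P_j\mu$ and $q=P_j\nu$, then $\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\lesssim4^jW_0(\mu,\nu)$. Hence $\|p-q\|_1\lesssim2^jW_0(\mu,\nu)^{1/2}$.*

*Proof.* Consider an average of values of $f$ at points that lie within distance $O(2^{-j})$ of their barycenter $z$. By Taylor's formula it equals $f(z)+O(4^{-j})$. By (2.2), $Q_jf(z)$ is such an average. For $j\ge1$, so is the coefficient of $B_{j,i}$ in $Q_{j-1}f$, with $z=2^{-j}i$. Thus $Q_jf-Q_{j-1}f$ has coefficients $O(4^{-j})$ on the $B_{j,i}$, $i\in I_j$. For $j=0$ the same holds because $|f|\lesssim1$ on $I_0$. This proves (i).

Since $b'^2\le2\|b''\|_\infty b$, each $\sqrt{B_{j,i}}$ is $O(2^j)$-Lipschitz. For an optimal plan $\pi$, the triangle inequality in $L^2(\pi)$ gives
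$$\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le\int\sum_i\Big(\sqrt{B_{j,i}(x)}-\sqrt{B_{j,i}(y)}\Big)^2d\pi .$$
At most $2\cdot4^d$ terms of the inner sum are nonzero, which gives the first bound in (ii). The second follows by Cauchy–Schwarz. ∎

Lemmas 2.1(ii) and 2.2(i) give a version of the classical dyadic bound: for every $J\geq0$,
$$W_0(\mu,\nu)\lesssim4^{-J}+\sum_{j=0}^J4^{-j}\|P_j(\mu-\nu)\|_1 .\tag{2.3}$$

## 3 Convergence rates for the expected excess risk

### 3.1 Definition of the estimators

Suppose that we have $m$ observations from each $\mu_k$ and $n$ from $\nu$, with $m\ge n\geq 8$. Split each sample into four equal folds, labelled $a=0,1,2,3$. To lighten notation, $m$ and $n$ denote the fold sizes in this section and in Appendix A. This only affects constants. Write $\hat\mu_k^a$ and $\hat\nu^a$ for the empirical measures of fold $a$, and set
$$\xi_\theta=\mu_\theta-\nu,\qquad\hat\xi^a_\theta=\sum_k\theta_k\hat\mu_k^a-\hat\nu^a,\qquad r=n^{-1/2}+(m^2n)^{-1/d}.$$
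Let $\bar J$ be the smallest nonnegative integer with $4^{-\bar J}\le r$. Then $4^{\bar J}\le4/r\le4\sqrt n$.

**Unbiased quadratic statistics.** Let $C_{j,i}$ be the sum of $B_{j,i}$ over all $Km+n$ points of fold 0. Define
$$w_{j,i}=\frac1{1+C_{j,i}},\qquad\langle u,v\rangle_j=\sum_{i\in I_j}w_{j,i}u_iv_i,\qquad A_j=\sum_{i\in I_j}\frac1{w_{j,i}}=|I_j|+Km+n,$$
$$T_j(\theta)=A_j\langle P_j\xi_\theta,P_j\xi_\theta\rangle_j,\qquad\hat T_j(\theta)=A_j\langle P_j\hat\xi^1_\theta,P_j\hat\xi^2_\theta\rangle_j .$$
By Cauchy–Schwarz,
$$\|P_j\xi_\theta\|_1^2\le T_j(\theta).\tag{3.1}$$
The noise at scale $j$ will be measured by
$$\varepsilon_j^2=\frac{2^j}n+\Big(\frac{2^{jd}\wedge m}{mn}\Big)^{1/2}+\frac{2^{jd}}{m\sqrt n}.$$

**The quadratic estimator.** For well-specified models we use
$$\bar\theta\in\arg\min_{\theta\in\Sigma_K}\ \sum_{j=0}^{\bar J}4^{-j}\varepsilon_j^{-1}\hat T_j(\theta).\tag{3.2}$$

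**The adaptive estimator.** Now take $d\ge5$ and $m=n$, discarding extra observations. A displacement of cost $\Delta$ can contribute $\sqrt\Delta$ to the coarse terms of (2.3). We therefore treat the coarse scales by a dual criterion whose gradient penalty absorbs such displacements:
$$\hat D_J(\theta)=\sup_{f\in\mathcal F}\Big\{\int Q_Jf\,d\hat\xi^1_\theta-\frac1{16}\|\nabla f\|_{\hat\nu^1}^2\Big\}\ge0 .$$
With $\kappa_J=2^{J(d-4)/2}n^{-1/2}$, set
$$\hat U(\theta)=\min_{0\le J\le\bar J}\Big\{\hat D_J(\theta)+\kappa_J+\sum_{j=J+1}^{\bar J}4^{-j}\min\big(1,\hat T_j(\theta)_+^{1/2}\big)\Big\}.$$
Let $\check\theta$ minimize $\hat U$ over the grid $\Sigma_{K,n}=\{\theta\in\Sigma_K:n\theta\in\mathbb Z^K\}$. With $\tau$ as in (1.1), define
$$\tilde\theta_\lambda^{(\ell)}=\begin{cases}\check\theta&\text{if }\hat U(\check\theta)\le\tau,\\ \hat\theta_\lambda^{(\ell)}\text{ computed on fold 3}&\text{otherwise.}\end{cases}$$
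This estimator does not use $\Delta$, and its only tuning parameters are $\lambda$ and $\ell$.

### 3.2 Upper bounds

For $d\ge5$, put
$$\rho_n(\Delta)=n^{-2/d}(n^{2/d}\Delta)^\gamma,\qquad\gamma=\min\Big\{\frac2{d+2},\frac{d-4}{2d-4}\Big\}.$$
Thus $\rho_n(\Delta)=(\Delta/n)^{2/(d+2)}$ for $d\ge6$, and $\rho_n(\Delta)=\Delta^{1/6}n^{-1/3}$ for $d=5$. The next two propositions are proved in Appendix A.

**Proposition 3.1.** *Suppose that $m=n$ or that $\Delta=0$. Let $0\le j\le\bar J$.*

(i) *There are random variables $\zeta_j$ and $\eta_j\ge0$, with $\mathbb E\eta_j\lesssim\varepsilon_j^2$, such that*
$$|\hat T_j(\theta)-T_j(\theta)-\zeta_j|\le\tfrac12T_j(\theta)+\eta_j\qquad\text{for all }\theta\in\Sigma_K .$$
*If $m=n$, one may take $\zeta_j=0$.*

(ii) *For each $\theta$, $\mathbb ET_j(\theta)\lesssim(1+2^{jd}/m)\,4^j\,W_0(\mu_\theta,\nu)$.*

(iii) *We have $\sum_{j\le\bar J}4^{-j}\varepsilon_j\lesssim r$.*

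**Proposition 3.2.** *Let $d\ge5$ and $m=n$, with $n$ large enough that $r\le n^{-2/d}$.*

(i) *There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\lesssim r$ such that $W_0(\mu_\theta,\nu)\lesssim\hat U(\theta)+\Xi$ for all $\theta\in\Sigma_{K,n}$.*

(ii) *We have $\mathbb E\,\hat U(\check\theta)\lesssim r+\Delta+\rho_n(\Delta)$.*

**Theorem 3.1.** *Let $d\ge5$, $0<\lambda\le1$ and $\ell\ge1$. Let $\mu_1,\dots,\mu_K,\nu$ be any probability measures on $B(0,1)$, with at least $n$ observations from each. Then*
$$\mathbb E\,\mathrm{Ex}(\tilde\theta_\lambda^{(\ell)})\lesssim\min\Big\{n^{-2/d}+\lambda\log\frac e\lambda+\frac1{\lambda\ell},\ \ n^{-1/2}+n^{-3/d}+\Delta+\rho_n(\Delta)\Big\}.$$

*Proof.* Since $\mathrm{Ex}\le4$, we may assume $n$ so large that $r\le n^{-2/d}\le\tau$. Put $U=\hat U(\check\theta)$, which is independent of fold 3. Use Proposition 3.2(i) on $\{U\le\tau\}$ and (1.1) on $\{U>\tau\}$. This gives
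$$\mathbb E\,\mathrm{Ex}(\tilde\theta_\lambda^{(\ell)})\lesssim r+\mathbb E[U\mathbf 1_{U\le\tau}]+\tau\,\mathbb P(U>\tau)\le r+\min\{\tau,\mathbb EU\}.$$
Proposition 3.2(ii) completes the proof. ∎

**Corollary 3.1.** *Let $d\ge5$, $\lambda_n=n^{-2/d}/\log n$ and $\ell_n\ge n^{4/d}\log n$. Then*
$$\mathbb E\,\mathrm{Ex}(\tilde\theta_{\lambda_n}^{(\ell_n)})\lesssim n^{-1/2}+n^{-3/d}+\min\{n^{-2/d},\rho_n(\Delta)\}.$$

*Proof.* These parameters give $\tau\lesssim n^{-2/d}$. Moreover $\Delta\le\rho_n(\Delta)$ whenever $\Delta\le n^{-2/d}$. ∎

For well-specified models, the quadratic estimator suffices, and it benefits from larger source samples.

**Theorem 3.2.** *Let $d\ge1$, $m\ge n$ and $\Delta=0$. Then*
$$\mathbb E\,\mathrm{Ex}(\bar\theta)\lesssim n^{-1/2}+(m^2n)^{-1/d}.$$
*For fixed $K$ and $d$, $\bar\theta$ can be computed in $O(m\log m\log n)$ operations.*

*Proof.* Put $\beta_j=4^{-j}/\varepsilon_j$. We have $T_j(\theta^*)=0$. Compare the objective (3.2) at $\bar\theta$ and $\theta^*$ using Proposition 3.1(i). The terms $\zeta_j$ cancel, leaving $\sum_j\beta_jT_j(\bar\theta)\le4\sum_j\beta_j\eta_j$. By (2.3), (3.1) and $\sqrt T\le\varepsilon+T/\varepsilon$,
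$$W_0(\mu_{\bar\theta},\nu)\lesssim r+\sum_{j\le\bar J}4^{-j}\varepsilon_j+\sum_{j\le\bar J}\beta_j\eta_j .$$
By Proposition 3.1(i) and (iii), the right side has expectation $O(r)$.

There are $O(\log n)$ scales, and each observation meets at most $4^d$ splines per scale. After sorting the indices that occur, one obtains the $K\times K$ matrix of the quadratic form $\hat T_j$ in $O(m\log m)$ operations. A minimizer of (3.2) with minimal support is the unique critical point on the affine hull of its face. It is therefore found by solving at most $2^K$ linear systems of size at most $K+1$. ∎

**Remark 3.1.** With the parameters of [2, Corollary 3.1], one evaluation of the Sinkhorn loss costs $O(n^{2+4/d})$ operations. For $m=n$ and $\Delta=0$, Theorem 3.2 gives a faster rate at a total cost of $O(n\log^2n)$.

## 4 Lower bounds, and relation to the state of the art

Let $\mathcal R_{m,n}(\Delta_0)=\inf_{\hat\theta}\sup\mathbb E\,\mathrm{Ex}(\hat\theta)$. The supremum is over all models on $B(0,1)$ with $\Delta\le\Delta_0$. The infimum is over all estimators using $m$ observations from each component and $n$ from the target. The results of this section are proved in Appendix B.

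**Theorem 4.1.** *For $d\ge1$, $K\ge2$, $m\ge n\ge2$ and $\Delta_0>0$,*
$$\mathcal R_{m,n}(0)\gtrsim n^{-1/2}+(m^2n)^{-1/d},\tag{4.1}$$
$$\mathcal R_{n,n}(\Delta_0)\gtrsim\min\Big\{(n\log n)^{-2/d},\Big(\frac{\Delta_0}{n\log n}\Big)^{2/(d+2)}\Big\}.\tag{4.2}$$

Hence Theorem 3.2 is optimal up to constants in every dimension. For $d\ge6$, Corollary 3.1 is optimal for all $\Delta_0$ up to a factor $(\log n)^{2/d}$. It is optimal up to constants when $\Delta_0\le n^{-1/2-3/d}$. For $d=5$, it is optimal up to constants when $\Delta_0\le1/n$, and up to $(\log n)^{2/5}$ when $\Delta_0\ge n^{-2/5}$. In particular, any improvement of the exponent in (1.1) has to depend on the model.

The next proposition shows that a change of estimator is also necessary. Its sample sizes are allowed by the assumptions of (1.1).

**Proposition 4.1.** *Let $d\ge5$ and $K=2$. There is an integer $A=A(d)$ with the following property. Suppose that $n$ points are drawn from $\mu_1$, and $An$ points from each of $\mu_2$ and $\nu$. For all large $n$ and every $\lambda\ge0$, some model with $\Delta=0$ satisfies*
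$$\mathbb E\,\mathrm{Ex}(\hat\theta_\lambda)\gtrsim n^{-2/d}/\log n .$$

**Remark 4.1.** When $\Delta=0$, the rate is $n^{-1/2}$ as soon as $m\ge\max\{n,n^{(d-2)/4}\}$. The estimator $\bar\theta$ never has to check that $\mu_{\bar\theta}$ is close to $\nu$. The term $\zeta_j$, which is quadratic in the target noise, would enter such a test, but it does not move the minimizer.

## 5 Conclusion and discussion

With equal sample sizes and $d\ge6$, the minimax excess risk moves from $n^{-3/d}$ to about $n^{-2/d}$ as the misfit grows, and a single estimator follows this transition. For well-specified models, the rate is determined exactly for all $d$ and all $m\ge n$.

Two gaps remain. One is the logarithmic factor between Corollary 3.1 and (4.2). The other is the range $n^{-1}\ll\Delta_0\ll n^{-2/5}$ in dimension 5, where our upper and lower exponents differ. We have not optimized the dependence on $K$, and the near-linear running time is proved only for $\bar\theta$.

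## A Proofs of the upper bounds

Throughout this appendix we write $\mu_0=\nu$ and $\hat\mu_0^a=\hat\nu^a$.

### A.1 Control of the quadratic statistics: proof of Proposition 3.1

Fix $j$ and drop it from the weights, the inner product and the associated norm. For $0\le k\le K$, set
$$p_k=P_j\mu_k,\qquad Z_k^a=P_j(\hat\mu_k^a-\mu_k),\qquad n_0=n,\qquad n_k=m\ \ (k\ge1).$$

**The weights.** Let $M_i=\mathbb EC_{j,i}=m\sum_{k\ge1}p_{k,i}+np_{0,i}$. Then
$$M_i\ge mp_{k,i}\qquad(0\le k\le K).\tag{A.1}$$
For $k=0$, this holds either because $m=n$ or because $\nu=\mu_{\theta^*}\le\sum_{k\ge1}\mu_k$.

The variable $C_{j,i}$ is a sum of independent $[0,1]$-valued variables, so $\mathbb P(C_{j,i}\le M_i/2)\le e^{-M_i/8}$. Hence $\mathbb Ew_i^s\lesssim(1+M_i)^{-s}$ for $s\in\{1,2,d\}$. The variables $u_i=w_iM_i$ therefore satisfy $\mathbb Eu_i^s\lesssim\min(1,M_i)$. Since $\sum_iM_i=Km+n$, we obtain
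$$\mathbb E\max_iu_i\le\Big(\sum_i\mathbb Eu_i^d\Big)^{1/d}\lesssim2^j,\qquad\mathbb E\sum_iu_i^2\lesssim2^{jd}\wedge m.\tag{A.2}$$

**Proof of (i).** Let $\mathbb E_0$ denote expectation conditional on fold 0. The $B_{j,i}$ form a partition of unity, so $(\sum_ic_iB_{j,i})^2\le\sum_ic_i^2B_{j,i}$. For a fixed vector $v$ and $a\in\{1,2\}$, this and (A.1) give
$$\mathbb E_0\langle v,Z_k^a\rangle^2\le\frac1{n_k}\sum_iw_i^2v_i^2p_{k,i}\le\frac{\max_iu_i}{mn}\|v\|^2.\tag{A.3}$$
Let $\Pi$ be the orthogonal projection, for $\langle\cdot,\cdot\rangle$, onto the span of $p_1-p_0,\dots,p_K-p_0$. Summing (A.3) over an orthonormal basis of this span yields
$$\mathbb E_0\|\Pi Z_k^a\|^2\le\frac{K\max_iu_i}{mn}.\tag{A.4}$$
Next, use the first inequality of (A.3) conditionally on fold 1, together with $\mathbb E(Z_{k,i}^1)^2\le p_{k,i}/n_k$:
$$\mathbb E_0\langle Z_k^1,Z_l^2\rangle^2\le\frac{\sum_iw_i^2p_{k,i}p_{l,i}}{n_kn_l}\le\frac{\sum_iu_i^2}{n_kn_lm^2}.\tag{A.5}$$

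Now $P_j\hat\xi_\theta^a=P_j\xi_\theta+\sum_{k\ge1}\theta_kZ_k^a-Z_0^a$, and $P_j\xi_\theta$ lies in the range of $\Pi$. Expand $\hat T_j(\theta)$ and bound the terms linear in the noise by Cauchy–Schwarz and $xy\le(x^2+y^2)/2$. This gives the inequality in (i) with
$$\zeta_j=A_j\langle Z_0^1,Z_0^2\rangle,\qquad\eta_j=\frac{A_j}2\Big(\sum_{a=1}^2\sum_{k=0}^K\|\Pi Z_k^a\|\Big)^2+A_j\sum_{(k,l)\ne(0,0)}|\langle Z_k^1,Z_l^2\rangle|.$$
We have $n_kn_l\ge mn$ for $(k,l)\ne(0,0)$. By (A.2), (A.4) and (A.5),
$$\mathbb E\eta_j\lesssim\Big(1+\frac{2^{jd}}m\Big)\bigg(\frac{2^j}n+\Big(\frac{2^{jd}\wedge m}{mn}\Big)^{1/2}\bigg)\lesssim\varepsilon_j^2 .$$
The last step uses that the second factor is $O(n^{-1/2})$ for $j\le\bar J$. If $m=n$, the same bound applies to $\mathbb E|\zeta_j|$, so $|\zeta_j|$ can be absorbed into $\eta_j$.

**Proof of (ii).** Let $p=P_j\mu_\theta$ and $q=p_0$. By (A.1), $M_i\ge m\max(p_i,q_i)$. Hence
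$$\mathbb ET_j(\theta)\lesssim A_j\sum_i\frac{(p_i-q_i)^2}{1+M_i}\le\frac{4A_j}m\sum_i(\sqrt{p_i}-\sqrt{q_i})^2 ,$$
and Lemma 2.2(ii) applies.

**Proof of (iii).** We treat the three terms of $\varepsilon_j^2$ separately, recalling that $\bar J\lesssim\log n$.

- The first contributes $\sum_j2^{-3j/2}n^{-1/2}\lesssim n^{-1/2}$.
- The second contributes $\sum_{j\le\bar J}4^{-j}(2^{jd}\wedge m)^{1/4}(mn)^{-1/4}$. For $d<8$ this is $O(n^{-1/2})$. For $d\ge8$, use $(2^{jd}\wedge m)^{1/4}\le4^jm^{1/4-2/d}$ to bound it by $O(m^{-2/d}n^{-1/4}\log n)\lesssim(m^2n)^{-1/d}$.
- The third contributes $\sum_{j\le\bar J}4^{-j}(2^{jd}/(m\sqrt n))^{1/2}$. For $d\le4$ this is $O(n^{-3/4}\log n)$. For $d>4$ it is of the order of its last term. That term is $O(r)$, because $2^{\bar Jd}\le(4/r)^{d/2}\lesssim m\sqrt n$. ∎

### A.2 Control of the adaptive criterion: proof of Proposition 3.2

Here $m=n$, and we take $\zeta_j=0$. Set $V_j=\sum_{k=0}^K\|P_j(\hat\mu_k^1-\mu_k)\|_1$. Cauchy–Schwarz gives $\mathbb EV_j\lesssim(2^{jd}/n)^{1/2}$. Changing one observation changes $V_j$ by at most $2/n$, so $\operatorname{Var}V_j\lesssim1/n$ by the Efron–Stein inequality. Thus $V=\sum_{j\le\bar J}4^{-j}|V_j-\mathbb EV_j|$ satisfies $\mathbb EV\lesssim n^{-1/2}$. Since $d\ge5$, Lemma 2.2(i) gives
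$$\Big|\int Q_Jf\,d(\hat\xi_\theta^1-\xi_\theta)\Big|\lesssim\sum_{j\le J}4^{-j}V_j\lesssim\kappa_J+V,\tag{A.6}$$
simultaneously for all $f\in\mathcal F$, $\theta\in\Sigma_K$ and $J\le\bar J$.

**Proof of (i).** For $\theta\in\Sigma_{K,n}$, let $f_\theta$ be the function given by Lemma 2.1(ii) for $(\mu_\theta,\nu)$. It does not depend on the data. Put
$$G=\max_{\theta\in\Sigma_{K,n}}\big(\|\nabla f_\theta\|_{\hat\nu^1}^2-2\|\nabla f_\theta\|_\nu^2\big)_+ .$$
The function $g=|\nabla f_\theta|^2/9$ takes values in $[0,1]$ on $B(0,1)$, so $\int e^gd\nu\le\exp(2\int g\,d\nu)$. Hence $\mathbb Ee^{nG/9}\le1+|\Sigma_{K,n}|$, and $\mathbb EG\lesssim(\log n)/n$.

Write $W=W_0(\mu_\theta,\nu)$. By the definition of $\hat D_J$,
$$\int Q_Jf_\theta\,d\hat\xi_\theta^1\le\hat D_J(\theta)+W/8+G/16 .$$
Combine this with $W/4\le\int f_\theta\,d\xi_\theta$, with (A.6) and with Lemma 2.2(i). For every $J\le\bar J$, we get
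$$W\lesssim\hat D_J(\theta)+\kappa_J+\sum_{j=J+1}^{\bar J}4^{-j}\|P_j\xi_\theta\|_1+G+V+r .$$
Proposition 3.1(i) gives $T_j(\theta)\le2\hat T_j(\theta)_++2\eta_j$. By (3.1) and $\|P_j\xi_\theta\|_1\le2$,
$$\|P_j\xi_\theta\|_1\le2\min\big(1,\hat T_j(\theta)_+^{1/2}\big)+\sqrt{2\eta_j}.$$
Minimizing over $J$ proves the claim with $\Xi=G+V+r+\sum_{j\le\bar J}4^{-j}\sqrt{\eta_j}$. Proposition 3.1(i) and (iii) give $\mathbb E\,\Xi\lesssim r$.

**Proof of (ii).** Choose $\theta\in\Sigma_{K,n}$ with $\|\theta-\theta^*\|_1\le K/n$. The cost is bounded by 4, so
$$W_0(\mu_\theta,\nu)\le\Delta':=\Delta+2K/n .$$
Fix $J\le\bar J$ and $f\in\mathcal F$. By Lemma 2.2,
$$\Big|\int(f-Q_Jf)\,d\xi_\theta\Big|\lesssim\sum_{j>J}4^{-j}2^j\sqrt{\Delta'}=2^{-J}\sqrt{\Delta'}.$$
Since $\nabla f$ is 1-Lipschitz, $\|\nabla f\|_\nu\le\|\nabla f\|_{\hat\nu^1}+W_0(\hat\nu^1,\nu)^{1/2}$. Lemma 2.1(i) and the inequality $x\sqrt{\Delta'}-x^2/16\le4\Delta'$ then give
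$$\int f\,d\xi_\theta-\frac1{16}\|\nabla f\|_{\hat\nu^1}^2\le5\Delta'+\sqrt{\Delta'\,W_0(\hat\nu^1,\nu)} .$$
These bounds are uniform in $f$. With (A.6) and (2.1), they yield
$$\mathbb E\hat D_J(\theta)\lesssim\kappa_J+\Delta'+(2^{-J}+n^{-1/d})\sqrt{\Delta'} .$$

For the finer scales, Proposition 3.1(i) and (ii) and Jensen's inequality give
$$4^{-j}\,\mathbb E\min\big(1,\hat T_j(\theta)_+^{1/2}\big)\lesssim4^{-j}\varepsilon_j+2^{-j}\sqrt{\Delta'}+\min\big\{4^{-j},\,2^{j(d-2)/2}\sqrt{\Delta'/n}\big\}.$$
The last term decays geometrically on both sides of $2^{-j}=(\Delta'/n)^{1/(d+2)}$. Summing over $j>J$, we conclude that
$$\mathbb E\hat U(\check\theta)\le\mathbb E\hat U(\theta)\lesssim r+\Delta'+\kappa_J+(2^{-J}+n^{-1/d})\sqrt{\Delta'}+(\Delta'/n)^{2/(d+2)}.\tag{A.7}$$

Let $J$ be the largest integer with $2^J\le\min\{n^{1/d},(n\Delta')^{1/(d-2)}\}$. Then $0\le J\le\bar J$, because $n\Delta'\ge1$ and $r\le n^{-2/d}$. Put $x=n^{2/d}\Delta'$. If $x\ge1$, the right side of (A.7) is $O(\Delta')$. If $x<1$, then $2^J\asymp n^{1/d}x^{1/(d-2)}$, and
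$$\kappa_J\asymp2^{-J}\sqrt{\Delta'}\asymp n^{-2/d}x^{(d-4)/(2d-4)},\qquad(\Delta'/n)^{2/(d+2)}=n^{-2/d}x^{2/(d+2)} .$$
In both cases (A.7) is $O(r+\Delta'+\rho_n(\Delta'))$.

Finally, $\rho_n(\Delta')\lesssim\rho_n(\Delta)+\rho_n(1/n)$. We have $\rho_n(1/n)=n^{-1/2}$ for $d=5$, and $\rho_n(1/n)=n^{-4/(d+2)}\le n^{-3/d}$ for $d\ge6$. Thus $\rho_n(1/n)\le r$. ∎

## B Proofs of the lower bounds

### B.1 Reduction to two priors

It suffices to prove Theorem 4.1 for $K=2$. Indeed, taking $\mu_2=\dots=\mu_K$ reduces the general case to this one, with sample sizes multiplied by at most $K$.

If $\mu_1,\mu_2$ are Dirac masses at distance 1 and $\nu=\mu_{\theta^*}$, then $\mathrm{Ex}(\theta)=|\theta_1-\theta_1^*|$. This is the estimation of a Bernoulli parameter, so $\mathcal R_{m,n}(0)\gtrsim n^{-1/2}$. For the other terms we may therefore assume that $n$ is large.

Choose $N$ disjoint pairs of neighbouring points, called *sites*, in a cubic lattice of spacing $h\asymp N^{-1/d}$ inside $B(0,1)$. At each site, label the two points $x^1,x^2$ by an independent fair coin. Give each site a mass $t>0$ and a type in $\{0,1,2\}$.

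- At a site of type $\sigma\in\{1,2\}$, the measures $\mu_1,\mu_2,\nu$ put mass $t$ on $x^1,x^2,x^\sigma$ respectively.
- At a site of type 0, all three measures put mass $t/2$ on each point.

Normalize the measures by their common total mass $S$. Let $S_\sigma$ be the total mass of the sites of type $\sigma$. Then
$$W_0(\mu_\theta,\nu)=h^2(\theta_2S_1+\theta_1S_2)/S .\tag{B.1}$$
Indeed, the right side equals $h^2\,\mathrm{TV}(\mu_\theta,\nu)$, which is a lower bound on the cost, and transport within sites attains it.

Consider the experiment in which one observes independent Poisson samples with intensities $4mS\mu_1$, $4mS\mu_2$ and $4nS\nu$. Each site yields six counts. The random labelling implies the following property.

(P) *For a site of given mass, a count vector with no source point, or with no target point, has the same probability under types 1 and 2.*

**Lemma B.1.** *Let $0\le\epsilon\le1/4$. For $\sigma=1,2$, suppose that a prior on masses and types gives probability at least $0.9$ to the event*
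$$\mathcal A_\sigma=\{S_\sigma\ge1/2,\ S_{3-\sigma}\le\epsilon,\ S\le21\}.$$
*Suppose that the two resulting laws of the Poisson data are within total variation $1/2$. Then $\mathcal R_{m,n}(2\epsilon h^2)\gtrsim h^2$ for large $n$.*

*Proof.* On $\mathcal A_\sigma$, (B.1) gives $\Delta\le2\epsilon h^2$ and
$$\mathrm{Ex}(\theta)=h^2\theta_{3-\sigma}(S_\sigma-S_{3-\sigma})/S\ge h^2\theta_{3-\sigma}/84 .$$
Take an estimator with maximal risk $\mathcal R$ over $\{\Delta\le2\epsilon h^2\}$. Apply it to $m$, $m$ and $n$ points chosen without replacement from the Poisson samples. If there are too few points, return an arbitrary value. Given a model in $\mathcal A_\sigma$, this happens with probability at most $3e^{-n/4}$, and otherwise the chosen points are i.i.d. samples from the model. Hence
$$\mathbb E_\sigma\hat\theta_{3-\sigma}\le0.1+3e^{-n/4}+84\mathcal R/h^2 .$$
On the other hand, the total variation bound gives $\mathbb E_1\hat\theta_2+\mathbb E_2\hat\theta_1\ge1/2$. Thus $\mathcal R\gtrsim h^2$. ∎

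### B.2 Well-specified models: proof of (4.1)

Let $N=\lceil Cm\sqrt n\rceil$, where $C\ge40$ is a large constant, and let $\alpha=m/N$. Under prior $\sigma$, the sites are independent. With probability $\alpha$, a site has mass $1/m$ and type 0. Otherwise it has mass $1/N$ and type $\sigma$. Markov's inequality, applied to the number and to the total mass of the sites of type 0, gives $\mathbb P(\mathcal A_\sigma)\ge0.9$ with $\epsilon=0$.

The counts at one site have law $\alpha H+(1-\alpha)F_\sigma$. Here $H$ is a product of Poisson laws with means $2,2,2,2,2n/m,2n/m$. The law $F_\sigma$ is a mixture of Poisson products whose means are at most $2\alpha$ times these. So, for a count vector $z$ with total $|z|$,
$$F_\sigma(z)\le e^{12}(2\alpha)^{|z|}H(z).$$
By (P), $F_1(z)\ne F_2(z)$ requires $|z|\ge2$ and at least one target point. Under $H$, a target point appears with probability at most $4n/m$. The squared Hellinger distance at one site is therefore at most
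$$\sum_z\frac{(F_1(z)-F_2(z))^2}{\alpha H(z)}\lesssim\alpha^3\frac nm .$$
Over all $N$ sites it is $O(m^2n/N^2)=O(C^{-2})$. For large $C$, Lemma B.1 gives $\mathcal R_{m,n}(0)\gtrsim N^{-2/d}\asymp(m^2n)^{-1/d}$. ∎

### B.3 Misspecified models: proof of (4.2)

Here $m=n$, and a site of mass $t$ has total Poisson intensity $s=12nt$. For a large constant $C$, set
$$L=\lceil2\log n\rceil,\qquad N=\Big\lceil C\max\big\{nL,(nL/\Delta_0)^{d/(d+2)}\big\}\Big\rceil,$$
$$s_0=\frac{12n}N,\qquad M=\frac L{2e^2},\qquad a=\frac M{L^2},\qquad\omega=\frac{s_0}a=\frac{24e^2nL}N\le10^{-3}.$$

**Moment matching.** Let $s_1,\dots,s_L$ be the extremal points of the Chebyshev polynomial of degree $L-1$ rescaled to $[a,M]$. Let $\Lambda_1,\dots,\Lambda_L$ be their Lagrange basis. Since $s_0<a$, the signs of $\Lambda_l(s_0)$ alternate. Thus $\sum_l|\Lambda_l(s_0)|$ is the modulus of that Chebyshev polynomial at $s_0$. With $x=(M+a)/(M-a)$, it follows that
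$$\sum_l|\Lambda_l(s_0)|\le\big(x+\sqrt{x^2-1}\big)^{L-1}=\Big(\frac{L+1}{L-1}\Big)^{L-1}\le e^2 .$$
Put $c_l=\Lambda_l(s_0)s_0^2/s_l^2$ and $\chi=\delta_{s_0}-\sum_lc_l\delta_{s_l}$. The moments of $\chi$ of orders $2,\dots,L+1$ vanish, and
$$\sum_l|c_l|\le e^2\omega^2,\qquad\sum_l|c_l|s_l\le e^2\omega s_0,\qquad\sum_l|c_l|s_l^2\le e^2s_0^2 .\tag{B.2}$$

**The priors.** Under prior $\sigma$, each site independently receives intensity $s_0,s_1,\dots,s_L$ with probabilities proportional to $1,|c_1|,\dots,|c_L|$. Its type is $3-\sigma$ if it receives some $s_l$ with $l\geq1$ and $c_l>0$. Otherwise its type is $\sigma$.

By (B.2), the sites with intensity other than $s_0$ have expected number at most $e^2\omega^2N$ and expected total mass at most $e^2\omega$. Markov's inequality gives $\mathbb P(\mathcal A_\sigma)\ge0.9$ with $\epsilon=20e^2\omega\le1/4$. Moreover $2\epsilon h^2\asymp nLN^{-1-2/d}$, which is at most $\Delta_0$ for large $C$.

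**Indistinguishability.** Given the type of a site and its total count $u$, the law of its count vector does not depend on $s$. By (P), this law is the same for both types when $u\le1$. So the total variation distance at one site is at most
$$\sum_{u\ge2}\Big|\int e^{-s}\frac{s^u}{u!}\,d\chi(s)\Big|\le\sum_{q\ge L+2}\frac{2^q}{q!}\int s^q\,d|\chi|(s)\lesssim s_0^2\sum_{q\ge L}\Big(\frac{2eM}q\Big)^q\lesssim s_0^2e^{-L}.$$
The first inequality follows by expanding $e^{-s}$ and removing the vanishing moments. The second uses $s\le M$ and (B.2). Over all sites, the distance is $O(Ns_0^2e^{-L})=O(1/n)$. Lemma B.1 gives $\mathcal R_{n,n}(\Delta_0)\gtrsim N^{-2/d}$, which is (4.2). ∎

### B.4 Minimizers of the entropic cost: proof of Proposition 4.1

Put $h=(4n)^{-1/d}/20$. We distinguish two ranges of $\lambda$.

**Case $\lambda\log(An)\le h^2$.** Let $\mu_1=\nu$ be uniform on $B(0,1/2)$, and let $\mu_2$ be its translate by a vector of length $h$. The balls of radius $10h$ around the $n$ atoms of $\hat\mu_1$ have total $\nu$-mass at most $1/4$. Hence $W_0(\hat\mu_\theta,\nu)\ge25h^2$ whenever $\theta_1\ge1/2$.

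By (2.1), for a large enough $A=A(d)$, both $W_0(\hat\nu,\nu)$ and $W_0(\hat\mu_2,\mu_2)$ are at most $h^2$ with probability at least $1/2$. On this event, the triangle inequality for $W_0^{1/2}$ gives
$$W_\lambda(\hat\mu_\theta,\hat\nu)\ge16h^2\quad\text{if }\theta_1\ge1/2,\qquad W_\lambda(\hat\mu_2,\hat\nu)\le9h^2+\lambda\log(An)\le10h^2 .$$
Here we used that the mutual information of a coupling is at most the entropy of $\hat\nu$. Thus $\hat\theta_\lambda$ gives weight more than $1/2$ to $\mu_2$. Comparing means yields $\mathrm{Ex}(\hat\theta_\lambda)\ge h^2/4$.

**Case $\lambda\log(An)>h^2$.** Choose $v$ with $|v|^2=\min(1,\lambda/8)$. Let $\mu_1=\nu=(\delta_v+\delta_{-v})/2$ and $\mu_2=\delta_0$. For large $n$, the mean $\bar y$ of $\hat\nu$ satisfies $|\bar y|<|v|/8$ with probability at least $1/2$. On this event, the variational formula for KL and Hoeffding's lemma give, for every $\pi\in\Pi(\hat\mu_\theta,\hat\nu)$,
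$$2\int\langle x,y\rangle\,d\pi-\lambda\,\mathrm{KL}(\pi|\hat\mu_\theta\otimes\hat\nu)\le\lambda\log\int e^{2\langle x,y\rangle/\lambda}\,d\hat\mu_\theta\,d\hat\nu\le2|v||\bar y|+\frac{2|v|^4}\lambda<\frac{|v|^2}2 .$$
Hence $W_\lambda(\hat\mu_\theta,\hat\nu)>(\theta_1+1/2)|v|^2$, whereas $W_\lambda(\delta_0,\hat\nu)=|v|^2$. Again $\hat\theta_\lambda$ gives weight more than $1/2$ to $\mu_2$. Therefore $\mathrm{Ex}(\hat\theta_\lambda)\ge|v|^2/2\gtrsim n^{-2/d}/\log n$. ∎
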